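\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1]{\medskip\noindent{\bf Proof of #1:}}{\hfill$\Box$\medskip}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\up}{\overline{\mu}}

\title{Selecting the best system without moment bounds:\\
a sharp form of the Glynn--Juneja impossibility theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection, by sequential sampling, of the population with the largest mean when no bound on the tails is known. Glynn and Juneja proved that $O(\log(1/\delta))$ samples cannot then hold the probability of false selection to $\delta$, even asymptotically. We determine how far this requirement can be weakened before their conclusion fails. The margin $\beta$ of an inferior population measures how much probability mass must be trimmed from the tails before it stops being inferior. We ask only that it be selected with probability asymptotically at most $\delta^{\psi(\beta)}$. For light-tailed distributions, for distributions with a finite $p$th moment, and for similar collections, we show that the impossibility persists at every instance unless $\psi(s)=O(s)$ as $s\to0$. When $\psi(s)=O(s)$, the least expected number of samples is asymptotic to $T_\psi\log(1/\delta)$ for an explicit, finite, instance-dependent constant $T_\psi$. One policy attains this constant at every instance with finite means and a unique best population. We also characterize all error exponents that are attainable when the allocation of samples depends continuously on the instance.
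\end{abstract}

\section{Introduction}

We are given $d\ge2$ populations, or arms. Their distributions $\nu=(\nu_1,\dots,\nu_d)$ are unknown members of a known collection $\cL$. A policy samples the arms adaptively, stops after taking $N_i$ samples from arm $i$, and selects an arm $J$. A false selection (FS) occurs if $J$ is not the arm with the largest mean. Policies are indexed by $\delta\in(0,1)$, and throughout we write
\[
L=\log(1/\delta).
\]

Let $H(G|G')$ denote the Kullback--Leibler divergence. Glynn and Juneja (2015) call a collection $\cL$ of distributions with finite means {\em KL right dense} if, for each $G\in\cL$, one can choose $G'\in\cL$ so that $H(G|G')$ is as small, and the mean of $G'$ as large, as desired. Their Theorem 1 says that on such a collection the requirement
\begin{equation}\label{eq:GJ}
\limsup_{\delta\to0}P(FS)/\delta\le1\quad\mbox{at every instance}
\end{equation}
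forces $EN_j/L\to\infty$ for an inferior arm $j$ at every instance. It also says that $EN_j=\infty$ if $P(FS)\le\delta$ is required for a fixed $\delta<1/2$.

The growth rate in this conclusion cannot be raised in general. For light-tailed distributions, any deterministic sample size that grows faster than $L$ achieves (\ref{eq:GJ}). What can be improved is the hypothesis. We show that the conclusion survives when the exponent of $\delta$ is allowed to tend to zero on difficult instances, and we find the exact rate of decay at which it stops being true. Beyond that threshold we find the optimal constant in front of $L$.

\subsection{Brief literature review}

\subsubsection{Simulation and statistics}

Exponential decay of $P(FS)$ for light-tailed populations is studied by Dai (1996) and Glynn and Juneja (2004). The obstruction behind the negative result, a small mass placed far away, goes back to Bahadur and Savage (1956).

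The idea of prescribing an error exponent that depends on the unknown distribution is not new. Levitan and Merhav (2002) use it for fixed-sample tests between parametric sources. Mei (2006) balances such an exponent against the expected sample size of sequential procedures in parametric families. Our Theorem~\ref{thm:profile} is a nonparametric, multi-armed counterpart of that trade-off. A related expression appears in the fixed-budget bound of Komiyama, Tsuchiya and Honda (2022).

\subsubsection{Stochastic multi-armed bandits}

Garivier and Kaufmann (2016) found the optimal constant in front of $L$ for one-parameter exponential families. Agrawal, Juneja and Glynn (2020) found it under a known moment bound, and also stated the negative result for $d$ arms. Building on Ram and Ramdas (2026), Degenne and Serr\'e (2026) identify the constant for $\delta$-correct identification in general models. Ramdas (2026a) characterizes the existence of power-one tests. Ramdas (2026b) treats guarantees that, like (\ref{eq:GJ}), hold only pointwise and asymptotically. These works impose the same error level at all instances, so on a KL right dense collection their information rates for comparing means are zero.

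Other relaxations have been considered when tail bounds are unknown. Kagrecha, Nair and Jagannathan (2020) fix the budget and obtain error probabilities that decay more slowly than exponentially. Cho and Kallus (2026) control the error at a fixed level as a burn-in time grows. We are not aware of earlier work that gives the threshold or the constants obtained below.

\subsection{Observations}

Let $\mu(G)$ be the mean of $G$ and $G^{-1}$ its quantile function. For $s>0$ define the one-sided trimmed means
\[
\lo_s(G)=e^s\int_0^{e^{-s}}G^{-1}(y)\,dy,\qquad
\up_s(G)=e^s\int_{1-e^{-s}}^1G^{-1}(y)\,dy .
\]
The first is non-increasing in $s$, the second is non-decreasing, and both tend to $\mu(G)$ as $s\to0$. The {\em margin} of an inferior arm $a$ in an instance $\lambda$ is
\[
\beta_a(\lambda)=\sup\Big\{s>0:\ \max_j\lo_s(\lambda_j)>\up_s(\lambda_a)\Big\}\in(0,\infty].
\]
It does not depend on the location or scale of the observations, and its positivity needs only finite means.

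With probability $e^{-sn}$, all of $n$ samples miss the top $1-e^{-s}$ of a distribution's mass. They then look like samples from a distribution with mean $\lo_s$. This suggests that $O(L)$ samples can give an error exponent of order at most $\beta$ when $\beta$ is small. The difficulty is to attain the best exponent at all margins at once, with no knowledge of the tails.

\subsection{Our contributions}

We replace (\ref{eq:GJ}) by the requirement that an inferior arm $a$ be selected with probability asymptotically at most $\delta^{\psi(\beta_a)}$. The setting of Glynn and Juneja corresponds to $\psi\equiv1$.

{\bf The negative result.} If $\psi(s)/s$ is unbounded, then $N_j/L\to\infty$ in probability for every inferior arm of every instance (Theorem~\ref{thm:neg}). This holds for a family of collections that includes the light-tailed and finite-moment examples of Glynn and Juneja. For collections such as these we also prove an explicit lower bound $T_\psi(\nu)L$ on the total number of samples, for every $\psi$ (Theorem~\ref{thm:lower}).

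{\bf The positive results.} If $\psi(s)/s$ is bounded, then $T_\psi$ is finite and one policy attains it at all instances (Theorem~\ref{thm:pos}). The policy uses neither $\cL$ nor an indifference zone. So knowing that the tails are light, or that the means are separated, saves nothing to first order. In terms of an unknown $p$th moment $B$, the critical exponent has order $B^{-1/(p-1)}$ (Corollary~\ref{cor:mom}). Finally, Theorem~\ref{thm:profile} dispenses with the margin and gives all error exponents attainable with any prescribed continuous allocation.

\subsection{Roadmap}

Section 2 proves the lower bounds and Section 3 states the matching positive results. Section 4 gives the algorithm and its analysis, and Section 5 concludes. The four lemmas are proved in the appendix.

\section{The negative result}

For $p\ge1$, let $\cL^p$ be the set of distributions on $\R$ with a finite absolute $p$th moment. Fix $\cL\subset\cL^1$ and $\epsilon\ge0$. Let $\cM=\cM(\cL,\epsilon)$ consist of the instances $\nu$, with components in $\cL$, in which the mean of one arm $i^*(\nu)$ exceeds every other mean by more than $\epsilon$.

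Policies may be randomized. Their total number of samples $\tau=\sum_iN_i$ must be almost surely finite at each instance in $\cM$. Limits are taken as $\delta\to0$ with the instance fixed. We write $\Delta_x$ for the unit mass at $x$, and $|w|=\sum_iw_i$ for $w\in[0,\infty)^d$.

\begin{definition}
Let $\psi:(0,\infty)\to(0,\infty)$ be bounded, continuous and non-decreasing, and put $\psi(\infty)=\sup\psi$. A policy is $\cP_\psi(\epsilon)$ on $\cL$ if
\[
\limsup_{\delta\to0}\ \delta^{-\psi(\beta_a(\lambda))}P_\lambda(J=a)\le1
\qquad\mbox{for all }\lambda\in\cM,\ a\ne i^*(\lambda).
\]
\end{definition}

Such a policy has $P_\lambda(FS)\to0$ on $\cM$. A policy that satisfies (\ref{eq:GJ}) is $\cP_\psi(\epsilon)$ for every $\psi\le1$.

We use the formula of Rockafellar and Uryasev (2002), which states that for $G\in\cL^1$ and $s>0$,
\begin{equation}\label{eq:RU}
\lo_s(G)=\max_{u\in\R}\ \{u-e^sE_G(u-X)^+\}.
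\end{equation}

\subsection{Lower bounds}

The first lemma is the change of measure argument of Lai and Robbins (1985).

\begin{lemma}\label{lem:com}
Let $\nu,\lambda\in\cM$ and $a=i^*(\nu)$, and suppose that $H_i=H(\nu_i|\lambda_i)<\infty$ for all $i$. If $P_\nu(J=a)\to1$ and $P_\lambda(J=a)\le\delta^{c+o(1)}$, then
\[
P_\nu\Big(\sum_iN_iH_i\le c'L\Big)\to0\qquad\mbox{for every }c'\in(0,c).
\]
\end{lemma}

\begin{definition}
The collection $\cL$ is tilt closed if, whenever $G\in\cL$, it contains every distribution $G'$ with $C^{-1}G\le G'\le CG$ as measures for some $C<\infty$. It is a tail class if, in addition, $(1-t)G+t\Delta_x\in\cL$ for all $G\in\cL$, $t\in(0,1)$ and $x\in\R$.
\end{definition}

The light-tailed distributions form a tail class, and so does $\cL^p$. Both remain tail classes if one keeps only their members with support unbounded on the right, as Glynn and Juneja do. The compactly supported distributions are another example. Every tail class is KL right dense.

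\begin{theorem}\label{thm:neg}
Let $\cL$ be a tail class, or a tilt closed collection whose members have support unbounded on the right. Suppose that $\sup_{s>0}\psi(s)/s=\infty$. Then, under any $\cP_\psi(\epsilon)$ policy, for all $\nu\in\cM$ and $j\ne i^*(\nu)$,
\[
N_j/L\to\infty\ \mbox{ in $P_\nu$-probability, and hence }\ E_\nu N_j/L\to\infty .
\]
If $\inf\psi>0$, the same holds for every KL right dense collection.
\end{theorem}

\begin{pf}{Theorem~\ref{thm:neg}}
Let $a=i^*(\nu)$ and fix $s>0$. For $u>0$, let $Q_u=\Delta_u$ if $\cL$ is a tail class, and $Q_u=\nu_j(\,\cdot\mid X>u)$ otherwise. Form $\lambda$ from $\nu$ by replacing $\nu_j$ with
\[
\lambda_j=e^{-2s}\nu_j+(1-e^{-2s})Q_u\in\cL .
\]
Then $H(\nu_j|\lambda_j)\le2s$, and (\ref{eq:RU}) gives
\[
\mu(\lambda_j)\ge\lo_s(\lambda_j)\ge u-e^{-s}E_{\nu_j}(u-X)^+\ge(1-e^{-s})u-E_{\nu_j}|X| .
\]
So for large $u$ we have $\lambda\in\cM$, $i^*(\lambda)=j$ and $\beta_a(\lambda)\ge s$. By Lemma~\ref{lem:com}, $N_j/L>\psi(s)/(4s)$ with probability tending to one. Since $s$ is arbitrary, the first claim follows.

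For the second claim, fix $\alpha>0$ and choose $\lambda_j\in\cL$ with $H(\nu_j|\lambda_j)\le\alpha$ and $\mu(\lambda_j)>\mu(\nu_a)+\epsilon$. The lemma gives $N_j/L>\inf\psi/(2\alpha)$ with probability tending to one, and $\alpha$ is arbitrary.
\end{pf}

\begin{remark}{\em
The case $\psi\equiv1$ contains both parts of Theorem 1 of Glynn and Juneja. For the fixed-level part, suppose that a policy has $P(FS)\le\delta_0<1/2$ on $\cM$ and $E_\nu N_j<\infty$. By Hoeffding's inequality, a majority vote over $O(L)$ independent runs has $P(FS)\le\delta$. It also has $E_\nu N_j=O(L)$, which contradicts Theorem~\ref{thm:neg}.}
\end{remark}

\subsection{The constant below the threshold}

For $s\ge0$ and $x,v\in\R$, put
\[
Z(y)=Z_{s,x,v}(y)=e^s\big(1+v(x-y)\big)^+,\qquad
\kappa_s(G,x,v)=\sup_{0\le t<1}E_G\log(1-t+tZ).
\]
For $s>0$, substituting $u=x+1/v$ in (\ref{eq:RU}), and then reflecting the line, gives
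\begin{equation}\label{eq:Z}
\begin{aligned}
\lo_s(G)>x&\iff E_GZ_{s,x,v}<1\mbox{ for some }v>0,\\
\up_s(G)<x&\iff E_GZ_{s,x,v}<1\mbox{ for some }v<0.
\end{aligned}
\end{equation}
Define
\[
K_s^+(G,x)=\inf_{v>0}\kappa_s(G,x,v),\qquad K_s^-(G,x)=\inf_{v<0}\kappa_s(G,x,v).
\]
For an instance $\nu$ with unique best arm $a$, and for $w\in[0,\infty)^d$, let
\begin{gather*}
D_s(\nu,w)=\min_{j\ne a}\ \inf_{x\in\R}\ \big\{w_aK_s^-(\nu_a,x)+w_jK_s^+(\nu_j,x)\big\},\\
V(\nu,w)=\inf_{s>0}\frac{D_s(\nu,w)}{\psi(s)},\qquad
T_\psi(\nu)=\inf\{|w|:V(\nu,w)\ge1\}.
\end{gather*}
All these optimizations are finite dimensional, and none involves $\cL$ or $\epsilon$. The function $V$ is non-decreasing and positively homogeneous in $w$.

The next lemma adapts the duality of Honda and Takemura (2015). Projections under constraints on trimmed means appear in Baudry et al.\ (2021) and in Agrawal, Koolen and Juneja (2021). What we need here is that nearly optimal distributions exist inside every tail class.

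\begin{lemma}\label{lem:dual}
Let $\cL$ be a tail class, $G\in\cL$, $s>0$ and $x,M\in\R$. Then
\begin{align*}
K_s^+(G,x)&=\inf\{H(G|G'):G'\in\cL,\ \lo_s(G')>x,\ \mu(G')>M\},\\
K_s^-(G,x)&=\inf\{H(G|G'):G'\in\cL,\ \up_s(G')<x,\ \mu(G')<M\}.
\end{align*}
Both quantities lie in $[0,s]$. The first is non-decreasing in $x$ and vanishes for $x<\lo_s(G)$. The second is non-increasing in $x$ and vanishes for $x>\up_s(G)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Under any $\cP_\psi(\epsilon)$ policy on a tail class, $P_\nu(\tau\le TL)\to0$ for all $\nu\in\cM$ and $T<T_\psi(\nu)$. In particular,
\[
\liminf_{\delta\to0}E_\nu\tau/L\ge T_\psi(\nu).
\]
\end{theorem}

\begin{pf}{Theorem~\ref{thm:lower}}
Let $a=i^*(\nu)$ and $S=\{w\ge0:|w|\le T\}$. For $w\in S$ we have $V(\nu,w)<1$, so there are $s$, $x$ and $j\ne a$ with
\[
w_aK_s^-(\nu_a,x)+w_jK_s^+(\nu_j,x)<\psi(s).
\]
Use Lemma~\ref{lem:dual} to replace first $\nu_a$ and then $\nu_j$, taking $M$ large in the second step. This gives $\lambda\in\cM$ with $i^*(\lambda)=j$ and $\up_s(\lambda_a)<x<\lo_s(\lambda_j)$. Its divergences $H_i=H(\nu_i|\lambda_i)$ are finite, and for some $c'$,
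\[
\sum_iw_iH_i<c'<\psi(s)\le\psi(\beta_a(\lambda)).
\]
The open half-space $\{w':\sum_iw_i'H_i<c'\}$ contains $w$. By Lemma~\ref{lem:com}, the probability that it contains $(N_1,\dots,N_d)/L$ tends to zero. Finitely many such half-spaces cover the compact set $S$.
\end{pf}

\begin{remark}{\em
Letting $x\to\pm\infty$ in the definition of $D_s$ shows that
\begin{equation}\label{eq:Dup}
D_s(\nu,w)\le s\min_iw_i .
\end{equation}
Hence $T_\psi(\nu)\ge d\sup_s\psi(s)/s$. Equality holds when every arm is a point mass, because $K_s^+(\Delta_y,x)=s$ for $x\ge y$ and $K_s^-(\Delta_y,x)=s$ for $x\le y$.}
\end{remark}

\section{Positive results}

\subsection{Matching the lower bounds}

Let $\cM_0=\cM(\cL^1,0)$ be the set of all instances with finite means and a unique best arm. It contains every $\cM(\cL,\epsilon)$. On $\cL^p$ we use the following distance between distribution functions:
\[
\rho_p(G,G')=\int\max(1,|x|)^{p-1}\,|G(x)-G'(x)|\,dx .
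\]
For instances we take the maximum over the arms. Thus $\rho_1$ is the Wasserstein distance, and $|E_G\phi-E_{G'}\phi|\le C\rho_1(G,G')$ if $\phi$ is $C$-Lipschitz. Each $\rho_p$ comes from the norm of a separable $L^1$ space. By the strong law in that space, empirical distributions converge almost surely in $\rho_p$.

\begin{lemma}\label{lem:cont}
If $\sup_s\psi(s)/s<\infty$, then $V$ is continuous on $\cM_0\times[0,\infty)^d$, with the distance $\rho_1$ on $\cM_0$. It is positive when all $w_i>0$.
\end{lemma}

It follows that $T_\psi(\nu)=1/\max_{|w|=1}V(\nu,w)$ is finite and continuous on $\cM_0$.

\begin{theorem}\label{thm:pos}
Suppose that $\sup_s\psi(s)/s<\infty$. There is a policy, depending only on $\psi$ and $d$, such that for all $\nu\in\cM_0$ and $a\ne i^*(\nu)$,
\[
P_\nu(J=a)=o\big(\delta^{\psi(\beta_a(\nu))}\big)
\qquad\mbox{and}\qquad
\lim_{\delta\to0}\frac{E_\nu\tau}{L}=T_\psi(\nu)<\infty .
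\]
\end{theorem}

This policy is $\cP_\psi(\epsilon)$ on every $\cL$ and for every $\epsilon$. So neither the condition in Theorem~\ref{thm:neg} nor the constant in Theorem~\ref{thm:lower} can be improved. The proof is in Section~\ref{sec:test1}. It also gives the error bound (\ref{eq:err}), which holds for every $\delta$ and depends on the instance only through the margin.

The threshold can be expressed through moments as well. Write $B(\lambda)=\max_iE_{\lambda_i}|X|^p$, a quantity that the policy does not know.

\begin{corollary}\label{cor:mom}
Let $p>1$ and $\epsilon>0$, let $\cL\subset\cL^p$ be a tail class, and let $\Gamma:(0,\infty)\to(0,\infty)$ be non-increasing. Consider policies with $P_\lambda(FS)=O(\delta^{\Gamma(B(\lambda))})$ for each $\lambda\in\cM$.

If $\Gamma(B)=O(B^{-1/(p-1)})$ as $B\to\infty$, then some such policy has $E_\nu\tau=O(L)$ for each $\nu\in\cM$. Otherwise, every such policy has $N_j/L\to\infty$ in probability for every inferior arm of every $\nu\in\cM$.
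\end{corollary}

\begin{pf}{Corollary~\ref{cor:mom}}
Let $\lambda\in\cM$, $B=B(\lambda)$ and $s=\frac12(\epsilon/2)^{p/(p-1)}B^{-1/(p-1)}$. The separation of the means gives $B>(\epsilon/2)^p$, so $s<1/2$. The function $h=e^s1_{[0,e^{-s}]}-1$ on $[0,1]$ then satisfies $|h|\le1$ and $\int|h|\le2s$. By H\"older's inequality,
\[
|\lo_s(\lambda_i)-\mu(\lambda_i)|\le(2s)^{1-1/p}B^{1/p}=\epsilon/2 ,
\]
and the same holds for $\up_s$. Hence $\beta_a(\lambda)\ge s$ for all inferior arms $a$. The first claim follows from Theorem~\ref{thm:pos} with $\psi(\cdot)=C\min(\cdot,1)$ and $C$ large.

For the second claim, let $C=\max_i\mu(\nu_i)-\mu(\nu_j)+2\epsilon$ and replace $\nu_j$ by $\lambda_j=(1-C/u)\nu_j+(C/u)\Delta_u$. For large $u$, the resulting instance $\lambda$ lies in $\cM$ and has best arm $j$. It also has $H(\nu_j|\lambda_j)\le2C/u$ and $B(\lambda)\le2Cu^{p-1}$. By Lemma~\ref{lem:com}, $N_j/L>u\Gamma(2Cu^{p-1})/(4C)$ with probability tending to one. This lower bound is unbounded in $u$.
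\end{pf}

\subsection{More general setting}

We now prescribe the allocation instead of the exponent. The exponent may then be an arbitrary function of the instance. For $w:\cM\to(0,\infty)^d$, $\lambda\in\cM$ and $a\ne i^*(\lambda)$, let
\[
c_w(\lambda,a)=\inf\Big\{\sum_iw_i(\nu)H(\nu_i|\lambda_i):\ \nu\in\cM,\ i^*(\nu)=a\Big\}.
\]

\begin{theorem}\label{thm:profile}
Let $p\ge1$, let $\cL\subset\cL^p$ be tilt closed, and let $w:\cM\to(0,\infty)^d$ be continuous for $\rho_p$. Let $c(\lambda,a)\in[0,\infty)$ be any function. There is a policy with
\[
\limsup_{\delta\to0}E_\lambda N_i/L\le w_i(\lambda)
\qquad\mbox{and}\qquad
P_\lambda(J=a)=o\big(\delta^{c(\lambda,a)}\big)
\]
for all $\lambda\in\cM$, all $i$ and all $a\ne i^*(\lambda)$, if and only if $c\le c_w$. One policy serves for all $c\le c_w$.
\end{theorem}

So, for continuous allocations, the change of measure between two instances is the only obstruction. No compactness, dominating measure or exponential moment is needed. The proof is in Section~\ref{sec:test2}.

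\section{Sequential pure exploration algorithm}

Theorems~\ref{thm:pos} and \ref{thm:profile} use the same sampling scheme with different stopping tests. Choosing the design from a short pilot stage goes back to Kiefer and Sacks (1963). Our pilot uses a metric form of the median of means, as in Hsu and Sabato (2016).

\subsection{Sequential algorithm}

Write $\rho=\rho_p$. The scheme takes three inputs: a dense sequence $\xi^1,\xi^2,\dots$ in $\cM$, a map $w:\cM\to[0,\infty)^d$, and a test. The test receives a level $\ell$, sample sizes $n=(n_1,\dots,n_d)$ and the corresponding empirical distributions $\hat\nu$. It either names an arm or abstains.

\medskip\noindent{\bf Round $r=1,2,\dots$}
\begin{enumerate}
\item Discard all earlier samples. Set $\ell=rL$ and $b=\lceil\ell^{1/3}\rceil$. The candidates are the $\xi^k$ with $k\le\ell$ and $|w(\xi^k)|\le\ell$. If there are none, go to the next round.
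\item Draw $b$ batches, each with $b$ samples from every arm, and form the empirical instance of each batch. Let $\tilde\nu$ be the first candidate that minimizes the median distance to these $b$ instances. Here the median is the $\lceil b/2\rceil$th smallest value. Discard these samples too.
\item For $m=1,\dots,\lceil\ell\rceil$, bring the sample size of each arm $i$ up to $n_i=\lceil w_i(\tilde\nu)\ell\rceil+m$ and apply the test. If it names an arm, stop and select that arm.
\end{enumerate}

The sample sizes in step 3 are independent of the samples drawn there, and they satisfy $n_i+1\le(\ell+2)^2$. Suppose that for some $c>0$, every level $\ell$ and every deterministic $n$ in this range,
\begin{equation}\label{eq:one}
P_\lambda(\mbox{the test names }a)\le(\ell+2)^4e^{-c(\ell+\sqrt\ell)} .
\end{equation}
A union bound over $m$ and $r$ then gives
\begin{equation}\label{eq:err}
P_\lambda(J=a)\le\sum_{r\ge1}(rL+2)^5e^{-c(rL+\sqrt{rL})}
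\le\delta^c(L+2)^5e^{-c\sqrt L}\sum_{r\ge1}r^5\delta^{c(r-1)}=o(\delta^c).
\end{equation}

\subsection{Expected number of samples generated}

Call the test {\em prompt at} $\nu\in\cM$ if for each $\eta\in(0,1)$ there is $\theta>0$ with the following property. For all large $\ell$, the test names an arm whenever, for some $\tilde\nu\in\cM$,
\begin{equation}\label{eq:prompt}
\rho(\tilde\nu,\nu)\le\theta,\qquad\rho(\hat\nu,\nu)\le\theta,\qquad
n_i\ge(w_i(\tilde\nu)+\eta)\ell\ \mbox{ for all }i.
\end{equation}

\begin{lemma}\label{lem:cost}
Suppose that $|w(\cdot)|$ is continuous at $\nu$ and that the test is prompt at $\nu$. Then $P_\nu(\tau<\infty)=1$ for every $\delta$, and
\[
\limsup_{\delta\to0}E_\nu\tau/L\le|w(\nu)| .
\]
Moreover, the policy stops in the first round with probability tending to one, and the estimate $\tilde\nu$ of that round tends to $\nu$ in probability.
\end{lemma}

\subsection{The test for a prescribed exponent}\label{sec:test1}

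\begin{pf}{Theorem~\ref{thm:pos}}
Take $\cM=\cM_0$ and $p=1$. By Lemma~\ref{lem:cont}, for each $\nu$ we can choose $w(\nu)$ with $V(\nu,w(\nu))=1$ and $|w(\nu)|=T_\psi(\nu)$. Then $|w(\cdot)|$ is continuous. The test names $a$ if $a$ is the unique arm with the largest sample mean and
\[
V(\hat\nu,n)\ge\ell+\sqrt\ell .
\]

{\em Error probability.} We use a counting bound from the theory of universal portfolios (Cover and Ordentlich 1996). If $Z_1,\dots,Z_q$ are independent and non-negative with means at most one, then
\begin{equation}\label{eq:cover}
E\sup_{0\le t<1}\prod_{k\le q}(1-t+tZ_k)
\le\sum_{S\subset\{1,\dots,q\}}\binom{q}{|S|}^{-1}E\prod_{k\in S}Z_k\le q+1 .
\end{equation}
To see this, expand the product and use $t^{|S|}(1-t)^{q-|S|}\le\binom q{|S|}^{-1}$.

Let $\lambda\in\cM_0$, $a\ne i^*(\lambda)$ and $0<s<\beta_a(\lambda)$. There are $j\ne a$ and $x$ with $\up_s(\lambda_a)<x<\lo_s(\lambda_j)$. By (\ref{eq:Z}) there are $v_a<0<v_j$ with $E_{\lambda_i}Z_{s,x,v_i}<1$ for $i=a,j$. None of these choices depends on the data. If the test names $a$, then
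\[
n_a\kappa_s(\hat\nu_a,x,v_a)+n_j\kappa_s(\hat\nu_j,x,v_j)\ge\psi(s)(\ell+\sqrt\ell).
\]
By (\ref{eq:cover}) and independence of the arms, the exponential of the left side has mean at most $(n_a+1)(n_j+1)\le(\ell+2)^4$. Apply Markov's inequality and let $s\uparrow\beta_a(\lambda)$. This proves (\ref{eq:one}), and hence (\ref{eq:err}), with $c=\psi(\beta_a(\lambda))$.

{\em Number of samples.} Fix $\nu$ and $\eta$, and put $C=T_\psi(\nu)+1$. For small $\theta$, (\ref{eq:prompt}) implies that $\hat\nu\in\cM_0$ and $|w(\tilde\nu)|\le C$. Then $n\ge\ell(1+\eta/C)w(\tilde\nu)$, so
\[
V(\hat\nu,n)\ge\ell(1+\eta/C)\,V(\hat\nu,w(\tilde\nu)).
\]
By Lemma~\ref{lem:cont}, $V(\nu',\cdot)\to V(\nu,\cdot)$ uniformly on $\{|w|\le C\}$ as $\nu'\to\nu$. Hence $V(\hat\nu,w(\tilde\nu))$ is as close as we wish to $V(\tilde\nu,w(\tilde\nu))=1$ when $\theta$ is small. The test is therefore prompt at $\nu$, and Lemma~\ref{lem:cost} gives $\limsup E_\nu\tau/L\le T_\psi(\nu)$. Theorem~\ref{thm:lower}, applied to $\cL^1$ with $\epsilon=0$, gives the matching lower bound.
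\end{pf}

\subsection{The test for a prescribed allocation}\label{sec:test2}

\begin{pf}{Theorem~\ref{thm:profile}}
Suppose that such a policy exists and that $c(\lambda,a)>c_w(\lambda,a)$. Choose $\nu\in\cM$ with $i^*(\nu)=a$ and $\sum_iw_i(\nu)H_i<c(\lambda,a)$, where $H_i=H(\nu_i|\lambda_i)$. All $H_i$ are finite, and $P_\nu(J=a)\to1$. Lemma~\ref{lem:com} gives $\liminf\sum_iH_iE_\nu N_i/L\ge c(\lambda,a)$, a contradiction.

For the converse, consider pairs $(\xi,\gamma)$, with $\xi$ in the dense sequence and $\gamma>0$ rational, that have two properties:
\begin{itemize}
\item[(i)] In every vector of $d$ distributions within distance $2\gamma$ of $\xi$, the mean of arm $i^*(\xi)$ exceeds the others by more than $\epsilon$.
\item[(ii)] The numbers $\bar w_i=\sup\{w_i(\nu'):\nu'\in\cM,\ \rho(\nu',\xi)\le2\gamma\}$ are finite.
\end{itemize}
Enumerate these pairs. The test names $i^*(\xi)$ if one of the first $\lfloor\ell\rfloor$ pairs satisfies
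\begin{equation}\label{eq:test2}
\rho(\hat\nu,\xi)\le\gamma\qquad\mbox{and}\qquad n_i\ge(\ell+\sqrt\ell)\bar w_i\ \mbox{ for all }i.
\end{equation}
By (i), the arm named is always the one with the largest sample mean.

{\em Number of samples.} Fix $\nu\in\cM$ and $\eta$. Choose a rational $\gamma$ so small that, within distance $3\gamma$ of $\nu$, arm $i^*(\nu)$ leads by more than $\epsilon$ and each $w_i$ differs from $w_i(\nu)$ by at most $\eta/3$. Choose $\xi$ in the dense sequence within $\gamma/2$ of $\nu$. Then $(\xi,\gamma)$ is in the list, and $\bar w_i\le w_i(\nu)+\eta/3$. With $\theta=\gamma/2$, condition (\ref{eq:prompt}) gives $\rho(\hat\nu,\xi)\le\gamma$ and $n_i\ge(w_i(\nu)+2\eta/3)\ell$. So (\ref{eq:test2}) holds for large $\ell$, and the test is prompt.

The first round takes at least $w_i(\tilde\nu)L$ samples from arm $i$, so Lemma~\ref{lem:cost} gives $\liminf E_\nu N_i/L\ge w_i(\nu)$ for each $i$. Together with the bound on $E_\nu\tau$, this yields $E_\nu N_i/L\to w_i(\nu)$. The same lemma and the strong law for the sample means give $P_\nu(FS)\to0$. This is the required error bound when $c(\lambda,a)=0$.

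{\em Error probability.} Now let $0<c(\lambda,a)\le c_w(\lambda,a)$. Fix a listed pair with $i^*(\xi)=a$, and fix $n$ satisfying the second condition in (\ref{eq:test2}). Let $A_i=\{\rho(\hat\nu_i,\xi_i)\le\gamma\}$ and $\pi_i=P_\lambda(A_i)$. We bound $\prod_i\pi_i$, and may assume that all $\pi_i>0$.

We use the conditioning argument of Csisz\'ar (1984). Given $A_i$, the $n_i$ samples of arm $i$ are exchangeable. Let $Q_i$ be their common marginal distribution. Then $Q_i\le\lambda_i/\pi_i$ as measures. Also $Q_i(x)=E_\lambda[\hat\nu_i(x)\mid A_i]$, so $\rho(Q_i,\xi_i)\le\gamma$ by Jensen's inequality. The conditional joint law has divergence $-\log\pi_i$ from $\lambda_i^{\otimes n_i}$. Divergence from a product measure is at least the sum of the marginal divergences, so
\[
-\log\pi_i\ge n_iH(Q_i|\lambda_i).
\]

Put $\nu_i'=(1-\zeta)Q_i+\zeta\lambda_i$, with $\zeta>0$ so small that $\rho(\nu',\xi)\le2\gamma$. The density $d\nu_i'/d\lambda_i$ lies between $\zeta$ and $1/\pi_i$, so $\nu_i'\in\cL$. By (i) and (ii), we have $\nu'\in\cM$, $i^*(\nu')=a$ and $w_i(\nu')\le\bar w_i$. Convexity gives $H(\nu_i'|\lambda_i)\le H(Q_i|\lambda_i)$. Therefore
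\[
-\log\prod_i\pi_i\ge(\ell+\sqrt\ell)\sum_iw_i(\nu')H(\nu_i'|\lambda_i)\ge(\ell+\sqrt\ell)\,c(\lambda,a).
\]
Summing over at most $\ell$ pairs proves (\ref{eq:one}), and (\ref{eq:err}) completes the proof.
\end{pf}

\section{Conclusions}

On collections defined by qualitative tail conditions, the impossibility found by Glynn and Juneja extends to every guarantee whose exponent $\psi(s)$ is not $O(s)$, and to no other guarantee of this form. In all remaining cases the optimal expected cost is asymptotic to $T_\psi(\nu)\log(1/\delta)$. The constant is the same for every tail class and every indifference zone.

The results concern the leading term as $\delta\to0$, and we have not tried to make the algorithm efficient at moderate $\delta$. The guarantee depends on the unknown margin, so it yields a numerical confidence level only if a lower bound on the margin is assumed. Theorem~\ref{thm:neg} shows that this dependence cannot be removed.

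\section{Appendix: Proofs}

\begin{pf}{Lemma~\ref{lem:com}}
Let $S_{i,n}$ be the sum of $\log(d\nu_i/d\lambda_i)$ over the first $n$ samples of arm $i$. It is zero if $H_i=0$. Take $c''\in(c',c)$. Changing measure at the stopping time gives
\[
P_\nu\Big(J=a,\ \sum_iS_{i,N_i}\le c''L\Big)\le e^{c''L}P_\lambda(J=a)\to0 .
\]
If $H_i>0$, the strong law gives $\max_{n\le c'L/H_i}|S_{i,n}-nH_i|/L\to0$ almost surely under $P_\nu$. Hence
\[
P_\nu\Big(\sum_iN_iH_i\le c'L,\ \sum_iS_{i,N_i}>c''L\Big)\to0 .
\]
These two limits and $P_\nu(J\ne a)\to0$ prove the lemma.
\end{pf}

\begin{pf}{Lemma~\ref{lem:dual}}
By reflection it suffices to treat $K_s^+$. Suppose that $\lo_s(G')>x$, and use (\ref{eq:Z}) to choose $v>0$ with $E_{G'}Z<1$. The variational inequality for $H$ gives
\[
E_G\log(1-t+tZ)\le H(G|G')+\log E_{G'}(1-t+tZ)\le H(G|G').
\]
So $K_s^+(G,x)\le H(G|G')$. Taking $G'=G$ shows that $K_s^+(G,x)=0$ for $x<\lo_s(G)$.

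For the reverse inequality, fix $v>0$ and $\eta\in(0,1)$. Let $t$ maximize the concave, differentiable function $f(t)=E_G\log(1-t+tZ)$ on $[0,1-\eta]$. Put
\[
h=\frac1{1-t+tZ}\le\frac1\eta,\qquad\alpha_0=E_Gh,\qquad\alpha_1=E_G(hZ).
\]
Then $(1-t)\alpha_0+t\alpha_1=1$ and $\alpha_1-\alpha_0=f'(t)$. If $t=0$, then $\alpha_1\le\alpha_0=1$. If $0<t<1-\eta$, then $\alpha_0=\alpha_1=1$. If $t=1-\eta$, then $\alpha_0\le\alpha_1$. In every case $\alpha_0\le1$ and $(1-\eta)\alpha_1\le1$.

For small $\zeta>0$, the function $h'=(1-\eta)^2h+\zeta$ therefore satisfies $E_Gh'<1$ and $E_G(h'Z)<1$. It is bounded above and away from zero, so
\[
G'=h'G+(1-E_Gh')\Delta_y
\]
belongs to $\cL$ for every $y$. Take $y$ so large that $Z(y)=0$ and $\mu(G')>M$. Then $E_{G'}Z<1$, so $\lo_s(G')>x$. Since $G'\ge h'G$,
\[
H(G|G')\le-E_G\log h'\le\kappa_s(G,x,v)-2\log(1-\eta).
\]
Letting $\eta\to0$ and minimizing over $v$ proves the identity. Monotonicity in $x$ follows from it. Finally, Jensen's inequality gives $0\le\kappa_s\le\log\max(1,E_GZ)$, and $E_GZ\to e^s$ as $v\to0$. Hence $0\le K_s^+\le s$.
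\end{pf}

\begin{pf}{Lemma~\ref{lem:cont}}
By (\ref{eq:Dup}), $0\le V(\nu,w)\le\min_iw_i/\psi(1)$. This gives continuity wherever some $w_i=0$. Now fix $w$ with positive entries. By monotonicity and homogeneity in $w$, it suffices to show that $V(\cdot,w)$ is continuous and positive. Each statement below about $K^+$ has a mirror image for $K^-$, which we use without comment.

{\em Step 1: $\kappa$ is continuous in $(s,G,x,v)$, including at $s=0$.} Let $\kappa^\eta$ be the maximum over $t\le1-\eta$ in the definition of $\kappa$. For such $t$ the integrand is Lipschitz in $y$ with constant $e^s|v|/\eta$, and it is continuous in $(t,s,x,v)$. By dominated convergence and the Lipschitz bound for $\rho_1$, its integral is jointly continuous. So $\kappa^\eta$ is continuous. The integral is concave in $t$ and vanishes at $t=0$, which gives $(1-\eta)\kappa\le\kappa^\eta\le\kappa$. Hence $\kappa^\eta\to\kappa$ locally uniformly as $\eta\to0$.

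We also record two lower bounds. Taking $t=1/2$ gives
\begin{equation}\label{eq:coer}
\kappa_s(G,x,v)\ge-\log2+G\big((-\infty,z)\big)\big[s+\log(1+v(x-z))\big]
\qquad(v\ge0,\ z\le x).
\end{equation}
The derivative of the integral at $t=0$ is $E_GZ-1\ge e^s(1+v(x-\mu(G)))-1$. Therefore
\begin{equation}\label{eq:posi}
\kappa_s(G,x,v)>0\qquad\mbox{if }x>\mu(G),\ v\ge0\mbox{ and }(s,v)\ne(0,0).
\end{equation}

{\em Step 2: continuity of $K^+$.} As an infimum of continuous functions, $K^+$ is upper semicontinuous in $(s,G,x)$. Suppose that $s>0$ and $G((-\infty,x))>0$. Choose $z<x$ with $G((-\infty,z))>0$. The mass of this open set stays bounded below near $G$. By (\ref{eq:coer}) and $K_s^+\le s$, near $(s,G,x)$ the infimum defining $K^+$ is a minimum over a fixed interval $0\le v\le v_0$. So $K^+$ is continuous at $(s,G,x)$. By (\ref{eq:posi}), it is positive there if $x>\mu(G)$.

{\em Step 3: $D_s(\nu,w)$ is continuous and positive for $s>0$.} The best arm $a$ is locally constant, so upper semicontinuity follows from Step 2. For lower semicontinuity, let $(s_n,\nu^n)\to(s,\nu)$ and choose $j_n,x_n$ that attain $D_{s_n}(\nu^n,w)$ to within $1/n$. Passing to a subsequence, we may assume that $j_n=j$ and $x_n\to x\in[-\infty,\infty]$. Put
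\[
x_-=\lo_s(\nu_j)\le\mu(\nu_j)<\mu(\nu_a)\le\up_s(\nu_a)=x_+ .
\]
If $x_-<x<x_+$, Step 2 applies to both terms, and their limit is at least $D_s(\nu,w)$. If $x\le x_-$, we drop the term $K^+$. By monotonicity and Step 2,
\[
w_aK^-_{s_n}(\nu^n_a,x_n)\ge w_aK^-_{s_n}\big(\nu^n_a,\max(x_n,x_-)\big)\to w_aK_s^-(\nu_a,x_-).
\]
For $x'<x_-$ we have $K_s^+(\nu_j,x')=0$, so $w_aK_s^-(\nu_a,x')\ge D_s(\nu,w)$. Letting $x'\uparrow x_-$ shows that the limit above is at least $D_s(\nu,w)$. The case $x\ge x_+$ is symmetric.

Now fix $z$ strictly between the two largest means of $\nu$. Considering $x\le z$ and $x\ge z$ separately gives, for $\nu'$ near $\nu$,
\begin{equation}\label{eq:split}
D_s(\nu',w)\ge\min\Big\{w_aK_s^-(\nu'_a,z),\ \min_{j\ne a}w_jK_s^+(\nu'_j,z)\Big\}.
\end{equation}
By Step 2 this is positive. By (\ref{eq:coer}) with $x=z$, it tends to infinity as $s\to\infty$, uniformly for $\nu'$ near $\nu$.

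{\em Step 4: $D_s(\nu',w)/s\to\min_iw_i$ as $(s,\nu')\to(0,\nu)$.} By (\ref{eq:Dup}) and (\ref{eq:split}), it suffices to prove that
\[
\liminf_nK^+_{s_n}(G_n,z)/s_n\ge1\qquad\mbox{if }s_n\to0,\ G_n\to G\mbox{ and }z>\mu(G).
\]
Choose $v_n>0$ with $\kappa_{s_n}(G_n,z,v_n)\le K^+_{s_n}(G_n,z)+s_n^2$. The right side tends to zero. So (\ref{eq:coer}) shows that $v_n$ is bounded, and then Step 1 and (\ref{eq:posi}) show that $v_n\to0$. Fix $t\in(0,1)$ and define
\[
\phi_n(y)=\frac1{v_n}\log\frac{1-t+te^{s_n}(1+v_n(z-y))^+}{1-t+te^{s_n}} .
\]
These functions vanish at $z$, are Lipschitz with constant $e^{s_n}/(1-t)$, and converge pointwise to $t(z-y)$. Hence $E_{G_n}\phi_n\to t(z-\mu(G))>0$. For large $n$ it follows that
\[
\kappa_{s_n}(G_n,z,v_n)\ge\log(1-t+te^{s_n})\ge ts_n .
\]
Letting $t\uparrow1$ proves the claim.

{\em Step 5: conclusion.} Since $\psi$ is bounded, the last sentence of Step 3 gives $s_0\ge1$ such that $D_s(\nu',w)/\psi(s)>\min_iw_i/\psi(1)$ for all $s>s_0$ and all $\nu'$ near $\nu$. By (\ref{eq:Dup}) at $s=1$, the infimum defining $V(\nu',w)$ may therefore be restricted to $0<s\le s_0$.

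By Steps 3 and 4, $R(s,\nu')=D_s(\nu',w)/s$ extends to a continuous positive function on $[0,s_0]\times\cM_0$. So $R(s,\nu')/R(s,\nu)\to1$ uniformly in $s\le s_0$ as $\nu'\to\nu$. This gives $V(\nu',w)\to V(\nu,w)$. Finally,
\[
V(\nu,w)\ge\min_{0\le s\le s_0}R(s,\nu)\cdot\inf_{s>0}\frac{s}{\psi(s)}>0 .
\]
\end{pf}

\begin{pf}{Lemma~\ref{lem:cost}}
Fix $\eta\in(0,1)$ and take $\theta$ as in (\ref{eq:prompt}). Decrease $\theta$ so that $|w(\nu')|\le|w(\nu)|+\eta$ whenever $\rho(\nu',\nu)\le\theta$. Consider one round at a large level $\ell$.

Each pilot batch lies within $\theta/4$ of $\nu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches do so, except with probability at most $e^{-b/8}$. Suppose that they do. For large $\ell$, some candidate lies within $\theta/4$ of $\nu$, and its median distance is at most $\theta/2$. So at least half of the batches lie within $\theta/2$ of $\tilde\nu$. One of these also lies within $\theta/4$ of $\nu$. Hence
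\[
P_\nu\big(\rho(\tilde\nu,\nu)>\theta\big)\le e^{-b/8},\qquad
E_\nu|w(\tilde\nu)|\le|w(\nu)|+\eta+\ell e^{-b/8}.
\]

By the strong law, (\ref{eq:prompt}) holds at $m=\lceil\eta\ell\rceil$ with probability tending to one as $\ell\to\infty$. So the probability $q(\ell)$ that the round ends without a selection tends to zero. The expected number of samples in the round is at most
\[
db^2+\ell\,E_\nu|w(\tilde\nu)|+d+d\lceil\eta\ell\rceil+o(\ell).
\]
Since $\eta$ is arbitrary, this expectation is at most $(|w(\nu)|+o(1))\ell$ as $\ell\to\infty$.

The rounds are independent and $q(rL)\to0$ as $r\to\infty$, so $\tau$ is almost surely finite for every $\delta$. Put $\bar q=\sup_{\ell\ge L}q(\ell)$, which tends to zero with $\delta$. Then
\[
E_\nu\tau\le(|w(\nu)|+o(1))\,L\sum_{r\ge1}r\bar q^{\,r-1}=(|w(\nu)|+o(1))\,L .
\]
The last two assertions follow from $q(L)\to0$ and from the pilot bound, which holds for every small $\theta$.
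\end{pf}

\section*{REFERENCES}
\begin{hangref}
\item Agrawal, S., Juneja, S., and Glynn, P. 2020. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In Algorithmic Learning Theory. Updated version, arXiv:1908.09094.
\item Agrawal, S., Koolen, W. M., and Juneja, S. 2021. Optimal best-arm identification methods for tail-risk measures. In Advances in Neural Information Processing Systems. arXiv:2008.07606.
\item Bahadur, R. R., and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. {\em Annals of Mathematical Statistics}, 27, 1115--1122.
\item Baudry, D., Gautron, R., Kaufmann, E., and Maillard, O.-A. 2021. Optimal Thompson sampling strategies for support-aware CVaR bandits. In International Conference on Machine Learning.
\item Cho, B. M., and Kallus, N. 2026. Exploration in the limit. arXiv:2601.00084.
\item Cover, T. M., and Ordentlich, E. 1996. Universal portfolios with side information. {\em IEEE Transactions on Information Theory}, 42, 348--363.
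\item Csisz\'ar, I. 1984. Sanov property, generalized $I$-projection and a conditional limit theorem. {\em Annals of Probability}, 12, 768--793.
\item Dai, L. 1996. Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems. {\em Journal of Optimization Theory and Applications}, 91, 363--388.
\item Degenne, R., and Serr\'e, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
\item Garivier, A., and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In Conference on Learning Theory, 998--1027.
\item Glynn, P., and Juneja, S. 2004. A large deviations perspective on ordinal optimization. In Proceedings of the 2004 Winter Simulation Conference, 577--585.
\item Glynn, P., and Juneja, S. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564.
\item Honda, J., and Takemura, A. 2015. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. {\em Journal of Machine Learning Research}, 16, 3721--3756.
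\item Hsu, D., and Sabato, S. 2016. Loss minimization and parameter estimation with heavy tails. {\em Journal of Machine Learning Research}, 17(18), 1--40.
\item Kagrecha, A., Nair, J., and Jagannathan, K. 2020. Statistically robust, risk-averse best arm identification in multi-armed bandits. arXiv:2008.13629.
\item Kiefer, J., and Sacks, J. 1963. Asymptotically optimum sequential inference and design. {\em Annals of Mathematical Statistics}, 34, 705--750.
\item Komiyama, J., Tsuchiya, T., and Honda, J. 2022. Minimax optimal algorithms for fixed-budget best arm identification. In Advances in Neural Information Processing Systems.
\item Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. {\em Advances in Applied Mathematics}, 6, 4--22.
\item Levitan, E., and Merhav, N. 2002. A competitive Neyman--Pearson approach to universal hypothesis testing with applications. {\em IEEE Transactions on Information Theory}, 48, 2215--2229.
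\item Mei, Y. 2006. Sequential change-point detection when unknown parameters are present in the pre-change distribution. {\em Annals of Statistics}, 34, 92--122.
\item Ram, A., and Ramdas, A. 2026. The optimal betting wealth growth rate. arXiv:2604.25280.
\item Ramdas, A. 2026a. A complete characterization of sequential testability and change detectability in i.i.d.\ models. arXiv:2609.05752.
\item Ramdas, A. 2026b. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
\item Rockafellar, R. T., and Uryasev, S. 2002. Conditional value-at-risk for general loss distributions. {\em Journal of Banking and Finance}, 26, 1443--1471.
\end{hangref}

\end{document}
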